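# Closed-Form Local Gaussian Source Separation Stops at Stereo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Gaussian modeling separates underdetermined mixtures by estimating the source variances in each time-frequency bin by maximum likelihood. For stereo instantaneous mixtures, the global optimum is known in closed form. We determine all real or complex mixing matrices for which this remains true, assuming a known mixing matrix of full row rank, no additive noise and positive definite empirical covariances. Three properties, each required for all data, turn out to be equivalent: every local optimum is global, the optimal covariance is unique, and an optimum is computable by radicals. They hold if and only if a change of basis splits the mixture into mono and stereo mixtures with no common source. With $I\ge3$ channels and more than $I$ sources in general position, every exact algebraic algorithm must solve an equation of degree at least $2^{I+1}-2I-3$. The proof shows that the likelihood equations of Brownian motion star trees have full symmetric Galois group.

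## 1 Introduction

An $I$-channel mixture of $J$ sources is commonly described in each time-frequency bin by $\mathbf x=A\mathbf s$. The mixing matrix $A$ has entries in $\mathbb F=\mathbb R$ for instantaneous mixtures and in $\mathbb F=\mathbb C$ for convolutive ones. The local Gaussian model [1] takes the source coefficients near that bin to be independent centered Gaussians with free variances $v_j\ge0$. Writing $A_j$ for the columns of $A$, the mixture covariance is

$$R(v)=\sum_j v_jP_j,\qquad P_j=A_jA_j^H .$$

Let $S$ be the empirical mixture covariance, or its real part if $\mathbb F=\mathbb R$. Maximum Likelihood (ML) variances minimize

$$L(v)=\operatorname{tr}\big(R(v)^{-1}S\big)+\log\det R(v) \tag{1}$$

over $v\ge0$, or equivalently the divergence $KL=\frac12(L-\log\det S-I)$. The sources are then obtained with the Wiener filter $\operatorname{Diag}(v)A^HR(v)^{-1}$.

Although (1) is not convex, Vincent, Arberet and Gribonval [1] minimized it without iteration for real $A$ and $I=2$. They proposed to extend their algorithm to convolutive mixtures and more channels. In this paper, we ask which mixing matrices make the problem this well behaved. We show that only those assembled from mono and stereo blocks do.

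Earlier results concern particular data or particular matrices. The criterion is the noiseless cost of sparse Bayesian learning, whose local minima were studied for rank-one $S$ in [2]. It is convex in a region around $S$ [3]. Brownian motion tree models are instances of (1) with special 0/1 matrices $A$. For one of them, with $I=4$ and $J=7$, Sturmfels, Uhler and Zwiernik showed that the estimate has no expression in radicals [4, Example 4.4]. They also counted the complex critical points for small star trees, and Coons, Cox, Maraj and Nometa proved the general count [5]. A count does not decide solvability, so we determine the Galois group for every star tree. We then show that a star tree problem occurs inside every mixing matrix that does not split. To our knowledge, both steps and the resulting classification are new.

We state the classification and treat the split case in Section 2. Section 3 describes the geometry of all other mixing matrices. We deduce spurious local minima in Section 4 and the algebraic lower bound in Section 5. Section 6 gives examples and Section 7 concludes.

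## 2 Splitting into mono and stereo blocks

Throughout, $A$ has rank $I$ and $S$ is positive definite with entries in $\mathbb F$. The columns of $A$ are nonzero and pairwise linearly independent, which loses nothing since parallel columns can be merged. We set $L=+\infty$ when $R(v)$ is singular, so that the sublevel sets of $L$ are compact. The problem is unchanged by rescaling the columns or by changing the basis of $\mathbb F^I$.

We say that $A$ *splits* if $\mathbb F^I$ is a direct sum of subspaces of dimension at most two such that each column lies in one of them. The *spark* of $A$ is the smallest number of linearly dependent columns.

An *algebraic algorithm of degree $d$* is a program that halts on each input $S$ and may use:

- finitely many arbitrary constants, exact arithmetic, complex conjugation and sign tests;
- radicals of any order;
- the roots of univariate polynomials of degree at most $d$.

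Roots are listed in lexicographic order of their real and imaginary parts. This measure of complexity adapts the Galois width of Duff [6]. We write

$$\delta_m=2^m-2m-1 .$$

**Theorem 1.**

*(a) Suppose that $A$ splits. For every $S$, all local minima of $L$ are global and have the same covariance $R(v)$. Algorithm 1 below finds one using only arithmetic and comparisons.*

*(b) Suppose that $A$ does not split. There is a constant $C_0$ such that, for every $M$, there is a nonempty open set of data $S$ for which the global minimum has $KL\le C_0$ and some local minimum has $KL\ge M$. Moreover, some $S$ has two global minima with different covariances.*

*(c) Suppose that $A$ does not split, and let $m_0=\max(4,\operatorname{spark}A)$. On some nonempty open set $\Omega$ of data, the ML variance vector is unique and has $I+1$ nonzero entries. Every algebraic algorithm that returns the ML variances, covariance or Wiener filter on a nonempty open subset of $\Omega$ has degree at least $\delta_{m_0}\ge7$.*

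In particular, if $J>I\ge3$ and any $I$ columns are independent, then $A$ does not split and the bound in (c) is $2^{I+1}-2I-3$.

We prove (a) first. In a basis adapted to the splitting, $R(v)$ is block diagonal and $L$ is a sum of criteria with disjoint variables. Each involves only the corresponding diagonal block of $S$. A mono block has one source, and its only local minimum is $v=S/|A|^2$. For a stereo block, set

$$G_{jl}=|\det[A_j,A_l]|^2,\qquad h_j=A_j^H\operatorname{adj}(S)A_j>0,$$

where adj denotes the adjugate.

**Lemma 1.** *For $I=2$, all local minima are global and have the same covariance. They are the nonzero vectors $v\ge0$ such that*

$$(Gv)_j\le h_j\ \text{ for all } j,\quad\text{with equality whenever } v_j>0. \tag{2}$$

*One of them has a support $T$ such that $G_{TT}$ is invertible and $2\le|T|\le4$, with $|T|\le3$ if $\mathbb F=\mathbb R$.*

*Proof.* On $2\times2$ matrices, $\operatorname{tr}(\operatorname{adj}(X)Y)$ is a symmetric bilinear form, equal to $2\det X$ when $Y=X$. Its Gram matrix on the $P_j$ is $G$. Hence $\det R(v)=\frac12v^\top Gv$ and $\operatorname{tr}(R(v)^{-1}S)=h^\top v/\det R(v)$.

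The map $v\mapsto u=v/\det R(v)$ is a continuous involution of the domain of $L$, and

$$L=h^\top u-\log\det R(u)=\operatorname{tr}\big(\operatorname{adj}(S)R(u)\big)-\log\det R(u).$$

This is a strictly convex function of $R(u)$, which proves the first claim. Its gradient in $u$ is $h-Gv$, which gives (2). A nonzero solution of (2) does lie in the domain: since $G_{jj}=0<h_j$, it has at least two positive entries.

By Carathéodory's theorem, some minimum has linearly independent $P_j$ on its support $T$. This bounds $|T|$. The form $\det$ has signature $(1,3)$ on Hermitian matrices, so it is nondegenerate on every subspace containing a positive definite matrix. Thus $G_{TT}$ is invertible. ∎

Condition (2) has a simple meaning. At the output of the beamformer that cancels source $j$, the modeled power is at most the observed power, with equality if that source is active. Part (a) follows, with the following algorithm, whose real case recovers the ML covariance of [1].

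**Algorithm 1** (for each stereo block)

1. Compute $G$ and $h$.
2. For every set $T$ of two, three or four sources with $G_{TT}$ invertible, set $v_T=G_{TT}^{-1}h_T$ and $v_j=0$ outside $T$.
3. Return any candidate such that $v\ge0$ and $Gv\le h$.

## 3 Geometry of mixing matrices that do not split

Call a set $F$ of sources a *face* if there is a Hermitian matrix $N$ over $\mathbb F$ such that

$$A_j^HNA_j=0\ \ (j\in F),\qquad A_j^HNA_j>0\ \ (j\notin F). \tag{3}$$

These sets index the faces of the polyhedral cone generated by the $P_j$.

**Lemma 2.** *If $A$ does not split, it has a face of $I+1$ columns of rank $I$ whose unique linear relation involves $m\ge4$ columns.*

*Proof.* For a face $B$, let $\bar P_j$ be the class of $P_j$ modulo the real span of the $P_i$, $i\in B$. By (3), the $\bar P_j$ with $j\notin B$ are nonzero and generate a pointed polyhedral cone $\mathcal C_B$. For each face of $\mathcal C_B$, the sources $j$ with $\bar P_j$ in it form a face.

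Choose $B$ maximal among the faces with independent columns. Such faces exist, since the empty set is one. If $B$ does not span $\mathbb F^I$, some extreme ray of $\mathcal C_B$ comes from a column $A_j$ outside its span. The only rank-one matrices in the span of the $P_i$, $i\in B\cup\{j\}$, are multiples of these $P_i$. So $B\cup\{j\}$ is a face, contradicting maximality. We may therefore take $B$ to be the standard basis $e_1,\dots,e_I$, and $\bar P_j$ to be the off-diagonal part of $P_j$.

Suppose that an extreme ray of $\mathcal C_B$ comes from a column $A_j$ with at least three nonzero entries. The off-diagonal part of $P=P_j$ determines its support, and its diagonal through $P_{ii}=P_{il}P_{ri}/P_{rl}$ for distinct $i,l,r$ in that support. No other column gives the same ray, so $B\cup\{j\}$ is the required face.

Otherwise, every extreme ray comes from a column with two nonzero entries. View these supports as the edges of a graph on $\{1,\dots,I\}$. The support of every column is a clique of this graph. If the edges were pairwise disjoint, $A$ would split. We may thus assume that $\{1,2\}$ and $\{2,3\}$ are edges.

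The cone $\mathcal C_B$ is a product of pointed cones, one for each edge. Take the face generated by one extreme ray from the factor $\{1,2\}$ and one from the factor $\{2,3\}$. After rescaling coordinates 1 and 3, the columns in this face are, up to scale, the $e_i$, some vectors $e_1+\alpha e_2$ with $\alpha>0$, and some vectors $e_3+\beta e_2$ with $\beta>0$. Let $\alpha_0,\beta_0$ be the smallest values that occur. The Hermitian form

$$|z_2|^2-\alpha_0\operatorname{Re}(\bar z_1z_2)-\beta_0\operatorname{Re}(\bar z_3z_2)$$

is nonnegative on these columns. It vanishes exactly on $e_1+\alpha_0e_2$, $e_3+\beta_0e_2$ and the $e_i$ with $i\ne2$. Since a face of a face is a face, these columns satisfy the lemma with $m=4$. ∎

Call a subspace a *flat* if it is spanned by columns of $A$. The next proof uses the classical net construction of Möbius.

**Lemma 3.** *If $A$ does not split, there are two flats $E_1,E_2$ of dimension $I-1$ whose intersection is not a flat.*

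*Proof.* Select four columns in the relation of Lemma 2, and let $U$ be the span of the other $I-3$ columns of the face. In the projective plane of $\mathbb F^I/U$, the four columns can be given coordinates $(1:0:0)$, $(0:1:0)$, $(0:0:1)$ and $(1:1:1)$.

Mark a point or line if its preimage in $\mathbb F^I$ is a flat. A line through two marked points is marked. If the lemma failed, the intersection of two marked lines would be marked too. Then $(1:1:0)$ would be marked, as are the lines $z_2=0$ and $z_2=z_3$.

Given a marked point $(n:0:1)$, join it to $(1:1:0)$ and intersect with $z_2=z_3$ to get $(n+1:1:1)$. Join this to $(0:1:0)$ and intersect with $z_2=0$ to get $(n+1:0:1)$. This yields infinitely many flats, which is impossible. ∎

## 4 Spurious local minima

We now prove (b). Data concentrated near $W=E_1\cap E_2$ can be explained by the sources of either flat, and we show that a barrier separates the two explanations.

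Choose coordinates such that $E_1=e_1^\perp$ and $E_2=e_2^\perp$, and let $\Pi$ be the orthogonal projector onto $W$. For each flat $E$ of dimension $I-1$, with unit normal $n_E$, put $\eta_E=n_E^HSn_E$. Let $\mathcal V_E$ be the set of $v\ge0$ such that $R(v)$ is invertible and the columns with

$$v_j>\max\{v_l:A_l\notin E\}$$

span $E$. These sets are open in the nonnegative orthant. They are pairwise disjoint, because the spans obtained at different thresholds are nested. Let $\lambda_E=\inf_{\mathcal V_E}L$.

**Lemma 4.** *There is a constant $C$ such that, whenever $\frac12\Pi\preceq S\preceq2\,\mathrm{Id}$, we have $L\ge-C$ outside $\bigcup_E\mathcal V_E$, and $|\lambda_E-\log\eta_E|\le C$ for every $E$.*

*Proof.* Let $R=R(v)$ be invertible, and let $c$ denote positive constants independent of $v$ and $S$. Scan the columns by decreasing variance, keeping each one that is independent of those already kept. This gives a basis with variances $\mu_1\ge\dots\ge\mu_I>0$, and

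$$\det R\ge c\,\mu_{I-1}^{I-1}\mu_I .$$

For every $n\ne0$, the Cauchy–Schwarz inequality gives $R^{-1}\succeq nn^H/(n^HRn)$, so

$$\operatorname{tr}(R^{-1}S)\ge \frac{n^HSn}{n^HRn}. \tag{4}$$

The first $I-2$ columns kept span a flat, which differs from $W$. As there are finitely many flats, some unit vector $n$ orthogonal to this flat has $\|\Pi n\|\ge c$. All columns outside the flat have variance at most $\mu_{I-1}$. Thus (4) gives $\operatorname{tr}(R^{-1}S)\ge c/\mu_{I-1}$.

If $v$ lies in no $\mathcal V_E$, then $\mu_{I-1}=\mu_I$. Hence $L\ge c/\mu_I+I\log\mu_I+\log c$, which is bounded below.

If $v\in\mathcal V_E$, then $\mu_I$ is the largest variance outside $E$, and (4) with $n=n_E$ gives $\operatorname{tr}(R^{-1}S)\ge c\eta_E/\mu_I$. Averaging the two bounds on the trace, we obtain

$$L\ge\Big[\frac{c}{\mu_{I-1}}+(I-1)\log\mu_{I-1}\Big]+\Big[\frac{c\eta_E}{\mu_I}+\log\mu_I\Big]+\log c\ \ge\ \log\eta_E-C .$$

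For the reverse bound, give variance 3 to $I-1$ columns spanning $E$, variance $\eta_E\le2$ to one column outside $E$, and variance 0 to the rest. This vector lies in $\mathcal V_E$. The last row of the inverse of the basis matrix is a multiple of $n_E^H$, so the trace in (1) is bounded and $L\le\log\eta_E+C$. ∎

*Proof of Theorem 1(b).* Fix $\varepsilon\in(0,1)$ with $\log(2\varepsilon)<-2C$. If $\eta_E\le2\varepsilon$, then $\lambda_E<-C$. For $\lambda_E<\lambda<-C$, the compact set $\{L\le\lambda\}$ is covered by the disjoint open sets $\mathcal V_{E'}$, so its part in $\mathcal V_E$ is compact. Hence $\lambda_E$ is attained at a local minimum of $L$.

Let $S_0=\operatorname{Diag}(\tau,\varepsilon,1,\dots,1)$ with $0<\tau<\varepsilon$, and consider the open set $\frac12S_0\prec S\prec2S_0$. On this set, $\log\det S=\log(\tau\varepsilon)+O(1)$. The local minima in $\mathcal V_{E_1}$ and $\mathcal V_{E_2}$ therefore have respective divergences

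$$\tfrac12\log(1/\varepsilon)+O(1)\qquad\text{and}\qquad\tfrac12\log(1/\tau)+O(1).$$

Letting $\tau\to0$ proves the first claim.

Next take $S=\operatorname{Diag}(\tau,\varepsilon-\tau,1,\dots,1)$ with $0<\tau<\varepsilon$. Each $\lambda_E$ is finite and concave in $\tau$, hence continuous. By Lemma 4, the difference $\lambda_{E_1}-\min_{E\ne E_1}\lambda_E$ tends to $-\infty$ as $\tau\to0$ and to $+\infty$ as $\tau\to\varepsilon$. Where it vanishes, two different sets $\mathcal V_E$ contain global minima. If these had the same covariance, the segment between them would consist of global minima. It would then be covered by the disjoint open sets $\mathcal V_E$, contradicting its connectedness. ∎

## 5 Algebraic complexity of the estimator

We first reduce (c) to a single system of equations and then compute its Galois group. Let $F$ be the face of Lemma 2, with matrix $N$ as in (3), and let $R_0=\sum_{j\in F}P_j$.

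**Lemma 5.** *There is an open set $\Omega$ of data, with $R_0$ in its closure, on which the ML variance vector is unique, has support $F$ and depends analytically on $S$.*

*Proof.* For $S$ near $R_0$, the criterion, as a function of $R$, has a positive definite Hessian on a fixed convex neighborhood of $R_0$. All ML covariances lie in that neighborhood, since their divergence tends to zero as $S\to R_0$.

The $P_j$, $j\in F$, are linearly independent: in a basis of columns from $F$, all but one are the elementary diagonal matrices and the last is not diagonal. The implicit function theorem thus gives an analytic $v(S)$ with support $F$ and $\partial_jL=0$ for $j\in F$. Let $\Omega$ be the set of $S$ near $R_0$ for which $\partial_jL(v(S))>0$ for all $j\notin F$.

For $S=R_0-\epsilon R_0NR_0$, the gradient of the criterion at $R_0$ is $\epsilon N$. So this $S$ belongs to $\Omega$ for small $\epsilon>0$. On $\Omega$, strict convexity makes $R(v(S))$ the unique ML covariance. Any $v'\ge0$ with this covariance satisfies $\sum_jv'_j\partial_jL=0$. It is therefore supported in $F$ and equal to $v(S)$. ∎

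Normalize the $m$ columns in the relation to be $e_1,\dots,e_{m-1}$ and $-(e_1+\dots+e_{m-1})$, and the other columns of $F$ to be the remaining basis vectors. On $F$, the criterion separates into mono blocks and one block of size $m-1$. This block is the Brownian motion model on a star with $m$ leaves [4].

Let $f_i=e_i$ for $i<m$ and $f_m=0$. For $1\le i,j\le m$, put

$$k_i=1/v_i,\qquad \kappa=\sum_ik_i,\qquad D_{ij}=(f_i-f_j)^\top S(f_i-f_j).$$

The $D_{ij}$, $i<j$, are independent linear forms in $S$. The covariance of the block has determinant $\kappa/\prod_ik_i$ and inverse $\kappa^{-1}\sum_{i<j}k_ik_j(f_i-f_j)(f_i-f_j)^\top$. Its criterion is therefore

$$\frac{k^\top Dk}{2\kappa}+\log\kappa-\sum_i\log k_i .$$

At a critical point, the derivative along $k$ gives $k^\top Dk=2(m-1)\kappa$. The critical equations are then equivalent to

$$(Dk)_i=m-2+\frac{\kappa}{k_i},\qquad 1\le i\le m . \tag{5}$$

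**Theorem 2.** *Let $m\ge4$. For a generic complex symmetric matrix $D$ with zero diagonal, (5) has $\delta_m$ solutions with $\kappa\prod_ik_i\ne0$. Their Galois group over $\mathbb C(D)$ is the symmetric group on $\delta_m$ letters.*

The count is due to [5]. We recover it because we need an explicit list of the solutions. Before proving Theorem 2, we show how it completes the classification.

*Proof of Theorem 1(c).* Since $m\ge m_0$, it suffices to exclude degrees below $\delta=\delta_m$. Each of the three outputs determines $k$ rationally. For the covariance, this follows from the independence of the $P_j$, $j\in F$. The Wiener filter yields $v_jA_j^HR^{-1}A_j=1-k_j/\kappa$, and $k^\top Dk=2(m-1)\kappa$ then yields $\kappa$.

An algorithm has countably many computation paths, each followed on a semialgebraic set. On some open ball of its domain, it therefore follows a single path, with analytic intermediate values. Let $K_0$ be the field of complex rational functions in the real coordinates of $S$. Adjoining each computed root and its conjugate gives a tower $K_0\subset\dots\subset K_r$ whose last field contains the $k_i$. Each step is either a radical extension, hence cyclic, or of degree less than $\delta$.

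Since $K_0$ is purely transcendental over $\mathbb C(D)$, the Galois group of (5) over $K_0$ is the full symmetric group. Each step replaces this group by a normal subgroup with cyclic quotient or by a subgroup of index less than $\delta$. The alternating group on $\delta\ge7$ letters is nonabelian and simple, and it has no proper subgroup of index less than $\delta$. It therefore survives every step. It fixes no solution, so no solution lies in $K_r^m$, a contradiction. ∎

We turn to Theorem 2. Let $\mathcal D$ be the space of complex symmetric matrices with zero diagonal. Let $X$ be the set of solutions $(D,k)$ of (5) with $\kappa\prod_ik_i\ne0$, and let $\pi:X\to\mathcal D$ be the projection.

For fixed $k$, the map $D\mapsto Dk$ is onto. Indeed, if $z^\top Dk=0$ for all $D$, then $z_i/k_i+z_j/k_j=0$ for all $i\ne j$, so $z=0$. Thus $X$ is an affine bundle over a Zariski open subset of $\mathbb C^m$. It is smooth and irreducible, of the same dimension as $\mathcal D$. The Galois group $\Gamma$ equals the monodromy group of $\pi$ [7], and it is transitive because $X$ is irreducible.

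We work along the line $D(t)$ on which $D_{12}=t$ and all other off-diagonal entries equal 1. Set

$$\Theta=\{0\}\cup\{2+2/r:1\le r\le m-2\}\cup\{1+\tfrac12(m-1)(m-2)\}.$$

**Lemma 6.** *If $t\notin\Theta$, then $\pi$ is a finite branched covering over a neighborhood of $D(t)$.*

*Proof.* It suffices to show that every sequence in $X$ with $D\to D(t)$ has a subsequence converging in $X$. Then $\pi$ is proper near $D(t)$, and its fibers are compact affine varieties, hence finite. Write (5) as

$$k_i(Dk)_i=\kappa+(m-2)k_i . \tag{6}$$

Along a subsequence, convergence could fail in three ways.

1. If $k\to0$, a limit $z$ of $k/\|k\|$ satisfies $\sum_jz_j+(m-2)z_i=0$ for all $i$. This forces $z=0$, which is absurd.
2. If $k\to z\ne0$ with $(\sum_jz_j)\prod_jz_j=0$, then (6) gives $\sum_jz_j=0$, and $(D(t)z)_i=m-2$ on the support of $z$.
3. If $\|k\|\to\infty$, a limit $z$ of $k/\|k\|$ satisfies $(D(t)z)_i=0$ on its support.

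In cases 2 and 3, $(D(t)z)_i$ equals a constant $c$ on the support, and $c\sum_jz_j=0$. Suppose that the support has at least two elements. If it omits 1 or 2, then $c=\sum_jz_j-z_i$ on it. So $z$ is constant on its support and $c\sum_jz_j\neq0$, a contradiction.

If the support contains 1, 2 and $r$ other indices, then $t\ne0$ gives $z_1=z_2$. After scaling to $z_1=1$, the other nonzero entries equal $2-t$. Hence

$$\sum_jz_j=2+r(2-t),\qquad c=2+(r-1)(2-t).$$

Neither vanishes when $t\notin\Theta$.

There remains case 3 with support $\{l\}$. Here (5) gives $k_j\to1/D_{jl}(t)$ for $j\ne l$. Summing (6) over $i\ne l$ and subtracting equation $l$ yields

$$\sum_{i,j\ne l}D_{ij}k_ik_j=2(m-2)\sum_{j\ne l}k_j .$$

In the limit, this reads $t=1+\frac12(m-1)(m-2)$ if $l\ge3$, and $m-3=2(m-2)$ if $l\le2$. Both are excluded. ∎

Over $D(t)$, the equations (6) become

$$q(k_j)=0\quad(j\ge3),\qquad q(k_1)=q(k_2)=(t-1)k_1k_2, \tag{7}$$

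where $q(\xi)=\xi^2-\sigma\xi+\kappa$ and $\sigma=\kappa-m+2$. Write the roots of $q$ as $1+x$ and $1+y$. Then

$$xy=m-1,\qquad \sigma=2+x+y,\qquad \kappa=m+x+y .$$

**Lemma 7.** *Over $D(1)$ there are exactly $\delta_m$ solutions, all simple. They are $k^\circ=(2,\dots,2)$ and, for each $T\subset\{1,\dots,m\}$ with $2\le|T|\le m-2$, a solution $k^T$ equal to $1+x$ on $T$ and $1+y$ elsewhere, with $\operatorname{Im}x>0$.*

*Proof.* At $t=1$, every $k_j$ is a root of $q$. If $n$ entries equal $1+x$ and the others equal $1+y$, the condition $\kappa=\sum_jk_j$ becomes

$$(n-1)x+(m-n-1)y=0 . \tag{8}$$

Since $xy=m-1$, this excludes $x=y$ and $n\in\{1,m-1\}$. For $2\le n\le m-2$, the numbers $x,y$ are purely imaginary with opposite signs, and they are determined by $\operatorname{Im}x>0$. If all entries are equal, we may take $n=m$. Then $x=\pm1$, and only $x=1$ gives $k\ne0$. The total is $2^m-2(m+1)+1=\delta_m$.

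The linearized equations are $(2k_j-\sigma)\dot k_j=(k_j-1)\dot\kappa$. Solving for $\dot k_j$, summing and using (8) gives $2(n-1)x\dot\kappa=0$. Hence $\dot k=0$, and the solutions are simple. ∎

Lemmas 6 and 7 give the count in Theorem 2. They also show that all but finitely many $D(t)$ have $\delta_m$ simple solutions, so loops in the $t$-line define a subgroup $\Gamma_0\subset\Gamma$.

For a solution of (7), let $T_0$ be a subset of $\{3,\dots,m\}$ such that $k_j=1+x$ on $T_0$ and $k_j=1+y$ at the other indices $j\ge3$. Put $a=|T_0|$ and $b=m-2-a$. Then $k_1+k_2=\sigma-ax-by$. As $q(k_1)=q(k_2)$, there are two types of solutions.

*Type I: $k_1\ne k_2$.* Then $k_1+k_2=\sigma$, so $ax+by=0$ and $a,b\ge1$. We can write $x=bu$ and $y=-au$, with $u=\mathrm i\sqrt{(m-1)/(ab)}$ independent of $t$. The remaining equation $tk_1k_2=\kappa$ gives

$$k_{1,2}=\frac\sigma2\Big(1\pm\sqrt{1-t_*/t}\Big),\qquad t_*=\frac{4\kappa}{\sigma^2}. \tag{9}$$

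At $t=1$, these two solutions are $k^{T_0\cup\{1\}}$ and $k^{T_0\cup\{2\}}$. This pair is therefore invariant under $\Gamma_0$.

*Type II: $k_1=k_2$.* For each $T_0$, these solutions form a rational curve parametrized by $x$, with $y=(m-1)/x$ and

$$t=\phi(x)=1+\frac{(ax+by)^2-(x-y)^2}{(2+x+y-ax-by)^2}. \tag{10}$$

Two solutions over $t=1$ on the same curve lie in the same $\Gamma_0$-orbit, since a generic path between their parameters projects to a loop.

A loop around $t_*$ exchanges many pairs at once. To isolate one exchange, we leave the line and distinguish branches by their tangent hyperplanes, as in the classical theory of dual varieties.

**Lemma 8.** *If $m\ge5$ and $a,b\ge1$, then $\Gamma$ contains the transposition of $k^{T_0\cup\{1\}}$ and $k^{T_0\cup\{2\}}$.*

*Proof.* With $x+y=\mathrm i\theta$, we have $t_*=4(m+\mathrm i\theta)/(2+\mathrm i\theta)^2$. Its imaginary part is a positive multiple of $\theta(4-4m-\theta^2)$. So $t_*$ is either nonreal or equal to $m$. In both cases $t_*\notin\Theta$, as $m\ge5$.

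At $t_*$, the two solutions (9) merge at a point $p=(D(t_*),k)$. This point also lies on the curve (10), where

$$\frac{x\phi'(x)}{2(\phi(x)-1)}=\frac{b-a}{a+b}-\frac{(a+b-2ab)u}{2+(b-a)u}.$$

If this vanished, clearing denominators and taking real parts would give $a=b$. Imaginary parts would then give $a=b=1$, that is, $m=4$. Thus $\phi'(x)\ne0$.

For $t\ne t_*$ near $t_*$, there are consequently exactly three solutions near $p$: two of type I and one of type II. A small loop around $t_*$ exchanges the first two and fixes the third. In particular, $\pi$ has local degree 3 at $p$. Its differential has corank one there, since a holomorphic germ of corank at least two has local degree at least 4.

For $p'=(D,k')\in X$, let $\Lambda(p')$ be the space of linear forms on $\mathcal D$ that vanish on the image of $d\pi$ at $p'$. Differentiating (5) shows that these are the forms $\dot D\mapsto z^\top\dot Dk'$ such that

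$$(Dz)_j-\sum_i\frac{z_i}{k'_i}+\frac{\kappa' z_j}{k_j'^2}=0\qquad\text{for all } j. \tag{11}$$

When $D=D(t_*)$ and $k'_1=k'_2$, the vector $z=e_1-e_2$ satisfies (11) if and only if $t_*k_1'^2=\kappa'$. This holds at $p$, so $\Lambda(p)$ is spanned by

$$\ell(\dot D)=\sum_{j\ge3}k_j(\dot D_{1j}-\dot D_{2j}).$$

We claim that $p$ is the only point $p'$ over $D(t_*)$ with $\ell\in\Lambda(p')$. Suppose that $\ell(\dot D)=z^\top\dot Dk'$, with $z$ satisfying (11). Comparing coefficients gives three facts.

- From $\dot D_{ij}$ with $i,j\ge3$, we get $z_j=0$ for $j\ge3$, because there are at least three such indices.
- From $\dot D_{1j}$ and $\dot D_{2j}$, we get $z_2=-z_1\ne0$ and $k'_j=k_j/z_1$ for $j\ge3$.
- From $\dot D_{12}$, we get $k'_1=k'_2$.

Now (11) gives $t_*k_1'^2=\kappa'$, and (7) then gives $2k'_1=\sigma'$. The entries $k'_j$, $j\ge3$, take one value $1+x'$ on $T_0$ and a different value $1+y'$ elsewhere. Hence $ax'+by'=0$ and $(x',y')=\pm(x,y)$. Proportionality of $(1-x,1-y)$ and $(1+x,1+y)$ would force $x=y$. So the sign is positive and $p'=p$, as claimed.

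Take a small ball $U$ around $D(t_*)$. Write $\pi^{-1}(U)=X_0\sqcup X_1$, where $X_0$ is the component of $p$ and contains no other point over $D(t_*)$. Let $\Delta_0,\Delta_1\subset U$ be the branch hypersurfaces of these two coverings.

For $U$ small enough, they have no common component. Indeed, over a generic point of such a component, both coverings have a point where $\pi$ takes the form $(\zeta_1,\zeta_2,\dots)\mapsto(\zeta_1^e,\zeta_2,\dots)$ with $e\ge2$. At both points, $\Lambda$ is the conormal line of the component. If this occurred arbitrarily close to $D(t_*)$, properness would give in the limit a point $p'\ne p$ with $\Lambda(p)\cap\Lambda(p')\ne0$, contrary to the claim.

The fundamental group of $U\setminus(\Delta_0\cup\Delta_1)$ is generated by loops around generic points of these hypersurfaces. Each generator acts trivially on the sheets of $X_0$ or on those of $X_1$. The local monodromy group is thus the direct product of its restrictions to the two sets of sheets. It contains the exchange found above on $X_0$, extended by the identity on $X_1$. Transporting this exchange to $t=1$ along the line proves the lemma. ∎

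*Proof of Theorem 2.* Call two solutions equivalent if they are equal or their transposition belongs to $\Gamma$. This is a $\Gamma$-invariant equivalence relation. By transitivity, its classes have equal size. We must show that there is only one.

Let $m\ge5$, and call $\{k^T:|T|=n\}$ the $n$-th layer. Permuting the indices preserves $X$ and $D(1)$, so Lemma 8 holds with any two indices in place of 1 and 2. Each layer therefore lies in one class. Each layer also contains a $\Gamma_0$-invariant pair of type I, so $\Gamma_0$ preserves that class.

For $2\le|T_0|\le m-4$, the curve (10) passes through $k^{T_0}$ and $k^{T_0\cup\{1,2\}}$. Hence layers $n$ and $n+2$ lie in the same class. For $T_0=\{3,\dots,m\}$, the curve passes through $k^{T_0}$ and $k^\circ$, so $k^\circ$ is in the class of layer $m-2$. There are thus at most two classes. Since $\delta_m$ is odd, there is only one.

Let $m=4$. Four of the seven solutions are of type I, with $t_*=4$, and they branch only over $t=0$ and $t=4$ in the finite plane. The other three are given by (10) with $T_0=\{3,4\}$:

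$$t=1+\frac{3(x-1)(x^2+3)}{(x+1)(x-3)^2}.$$

This map has simple critical points at the three distinct roots of $x^3+3x^2-3x+3$. Their values are finite, and they are distinct because the map has degree 3. One of these values differs from 0 and 4, and a loop around it is a transposition. As 7 is prime, there is again only one class. ∎

## 6 Examples

The bound of Theorem 1(c) for $J>I$ sources in general position grows quickly:

| Channels $I$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| Lower bound on the degree | 7 | 21 | 51 | 113 | 239 | 493 |

For $J=I+1$, the bound is attained on generic data. An ML vector either has $I$ nonzero entries, which are rational in $S$, or solves (5) with $m=I+1$. By the primitive element theorem, all solutions of (5) follow from one equation of degree $\delta_{I+1}$. Every feasible candidate has $\operatorname{tr}(R^{-1}S)=I$, so the best one is found by comparing determinants.

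Nonuniqueness does not require nearly singular data. Take

$$A=\begin{pmatrix}1&1&1&1\\1&-1&0&0\\0&0&1&-1\end{pmatrix},\qquad S=\operatorname{Diag}(9,1,1).$$

Put $\alpha=v_1+v_2$, $\beta=v_3+v_4$ and $\rho=\det R/(\alpha\beta)\le\alpha+\beta$. Block inversion gives

$$L\ge\log(\alpha\beta\rho)+\frac1\alpha+\frac1\beta+\frac9\rho,$$

with equality exactly when $v_1=v_2$ and $v_3=v_4$, that is, when $\rho=\alpha+\beta$. The only critical point $(1,1,9)$ of the right-hand side violates the constraint, so its minimum lies on $\rho=\alpha+\beta$.

With $\alpha\beta=\omega\rho^2$, minimizing over $\rho$ leaves $3\log(9\omega+1)-2\log\omega$ up to a constant. The optimum is $\omega=2/9$ and $\rho=9/2$. There are therefore exactly two ML solutions,

$$v=(\tfrac34,\tfrac34,\tfrac32,\tfrac32)\qquad\text{and}\qquad v=(\tfrac32,\tfrac32,\tfrac34,\tfrac34).$$

Unlike the multiple solutions described in [1, Lemma 4], they give different mixture covariances.

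## 7 Conclusion

We classified the mixing matrices for which noiseless local Gaussian modeling has, for all positive definite data, no spurious local minimum, a unique ML covariance or a solution by radicals. Each property holds exactly for direct sums of mono and stereo blocks. The closed form of [1] thus extends to convolutive stereo mixtures, and to no mixture of three or more channels that fails to split.

The obstruction to a closed form occurs arbitrarily close to data that fit the model exactly. The spurious minima were constructed for particular open sets of data, and their frequency in recorded audio remains to be measured. The corresponding classification with additive noise or full-rank spatial covariances is also left open.
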